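\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Real}{Re}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{An elementary proof of rotated Petz recoverability\\ in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be a density operator, $\sigma$ a positive semi-definite operator
whose support contains that of $\rho$, and $\cN$ a quantum channel between
finite-dimensional systems with $\cN(\sigma)$ positive definite. Berta, Lemm,
and Wilde [arXiv:1412.4067] proved that the relative entropy lost under $\cN$
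is at least minus the logarithm of the fidelity with which some rotated Petz
map recovers $\rho$. We give a short proof of this theorem from first
principles, under the same hypotheses. The entropy loss and the fidelity are
both read off from one finite sum of exponentials, which also appears in work
of Yang [arXiv:2609.33815]. We compare the two by raising this sum to a large
power and counting its terms. The argument needs no typical subspaces,
operator convexity, R\'enyi entropies, norm interpolation, or Poisson formula,
and no theorem of complex analysis.
\end{abstract}

\section{Introduction}

For a density operator $\rho$ and a positive semi-definite operator $\sigma$
with $\supp(\rho)\subseteq\supp(\sigma)$, the quantum relative entropy is
$D(\rho\Vert\sigma)\equiv\Tr\{\rho[\log\rho-\log\sigma]\}$ \cite{U62}. A
quantum channel $\cN$, that is, a completely positive trace preserving map,
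cannot increase it \cite{L75,U77}:
\begin{equation}
\Delta\equiv D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))\geq0.
\label{eq:loss}
\end{equation}
Petz \cite{P86,P88} showed that $\Delta$ vanishes exactly when $\rho$ is
restored from $\cN(\rho)$ by the map
\begin{equation}
\cR^{P}_{\sigma,\cN}(X)\equiv
\sigma^{1/2}\cN^{\dag}\!\left(\cN(\sigma)^{-1/2}X\,\cN(\sigma)^{-1/2}\right)\sigma^{1/2},
\label{eq:petz}
\end{equation}
where $\cN^{\dag}$ denotes the adjoint of $\cN$.

In the special case of strong subadditivity, Fawzi and Renner \cite{FR15}
obtained a quantitative version of this statement in terms of the fidelity
$F(\rho,\tau)\equiv\Vert\rho^{1/2}\tau^{1/2}\Vert_{1}^{2}$. Berta, Lemm, and
Wilde then treated arbitrary channels \cite[Theorem~1 and Corollary~3]{BLW15}.
They proved that, in finite dimensions and for positive definite $\cN(\sigma)$,
there are unitaries $U$ and $V$ such that
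\begin{equation}
\Delta\geq-\log F\!\left(\rho,\;V\,\cR^{P}_{\sigma,\cN}\big(U\cN(\rho)U^{\dag}\big)V^{\dag}\right).
\label{eq:BLW}
\end{equation}
The unitaries cannot be omitted in general \cite{B23}. The original proof
works with many copies of the system. It combines relative typical subspaces
with five lemmas from \cite{FR15}, among them a de Finetti type bound.

Shorter routes have been found since. Wilde \cite{W15} showed that it suffices
to optimize over the one-parameter family
\begin{equation}
\cR^{t}_{\sigma,\cN}(X)\equiv
\sigma^{1/2+it}\cN^{\dag}\!\left(\cN(\sigma)^{-1/2-it}X\,\cN(\sigma)^{-1/2+it}\right)\sigma^{1/2-it},
\qquad t\in\mathbb{R}.
\label{eq:rotated}
\end{equation}
His proof has two ingredients: a Riesz--Thorin type interpolation theorem for
Schatten norms, and the limit of a R\'enyi generalization of $\Delta$. Sharper
interpolation theorems lead to bounds that are averaged over $t$
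\cite{JRSWW18,SBT17,FH20}. Pinching \cite{STH16} avoids interpolation, but
produces a convex combination of rotated maps in place of a single one. More
recently, Yang \cite{Y26} applied the Poisson formula for a strip to the
scalar function
\begin{equation}
f(z)=\Tr\left\{\rho^{1-z}\sigma^{z}\,\cN^{\dag}\!\left(\cN(\sigma)^{-z}\cN(\rho)^{z}\right)\right\}
\label{eq:f-general}
\end{equation}
and differentiated at the boundary, where the kernel is singular. For
full-rank states this gives an exact integral formula for $\Delta$, from which
recovery bounds follow.

Our contribution is a proof of \eqref{eq:BLW}, and of Wilde's sharper form of
it, that uses none of these tools. The function $f$ is a finite sum of
exponentials with
\begin{equation}
f(0)=1,\qquad f'(0)=-\Delta,\qquad |f(it)|\leq1,\qquad
|f(\tfrac12+it)|^{2}\leq F\big(\rho,\cR^{t}_{\sigma,\cN}(\cN(\rho))\big).
\label{eq:outline}
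\end{equation}
Each of these facts takes a line or two to check. They imply the theorem,
because $f^{n}$ has only polynomially many terms and each term is bounded by a
supremum of $|f|^{n}$. Singular $\rho$ and $\sigma$ need no approximation
argument, and inequality \eqref{eq:loss} is a consequence of the proof rather
than an input.

The ingredients have the following origins. The function
\eqref{eq:f-general} and its derivative at zero appear in
\cite[Eqs.~(III.3)--(III.4)]{Y26}, which is the closest work together with
\cite{W15}. Yang also uses that the exponents are finite in number, to obtain
bounds at a prescribed $t$ with spectrum-dependent constants. The plan of
comparing two vertical lines and then passing to the origin is Wilde's.
Removing a subexponential factor by taking $n$th roots is a classical device,
used by Landau for the maximum principle (see \cite{T08}), and the count of
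terms is the method of types, as in \cite{FR15,BLW15,STH16}. What we add is
the observation that this count, applied to the scalar $f$ instead of to
operators, already gives the whole theorem.

Section~\ref{sec:sums} proves the inequality for exponential sums.
Section~\ref{sec:PT} applies it to the partial trace, and
Section~\ref{sec:channel} passes to arbitrary channels.

\section{Exponential sums}
\label{sec:sums}

By an exponential sum we mean a function
$f(z)=\sum_{j=1}^{m}c_{j}e^{\lambda_{j}z}$ with complex coefficients $c_{j}$
and real exponents $\lambda_{j}$. All logarithms are natural; the entropy
inequalities below do not depend on the base.

\begin{lemma}
\label{lem:sums}
Let $f$ be an exponential sum with $f(0)=1$ and $|f(it)|\leq1$ for all real
$t$. Then
\begin{equation}
M\equiv\sup_{t\in\mathbb{R}}|f(\tfrac12+it)|^{2}\geq e^{\Real f'(0)}.
\end{equation}
\end{lemma}

\begin{proof}
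For $n\geq1$, expand $f(z)^{n}=\sum_{\mu}a_{\mu}e^{\mu z}$, collecting terms
with equal exponents. Each $\mu$ has the form $\sum_{j}k_{j}\lambda_{j}$ with
$k_{j}\in\{0,\ldots,n\}$, so there are at most $(n+1)^{m}$ terms. For real
$\nu\neq0$, the average of $e^{i\nu t}$ over $[-T,T]$ tends to zero as
$T\to\infty$. Hence, for real $x$,
\begin{equation}
a_{\mu}e^{\mu x}=\lim_{T\to\infty}\frac{1}{2T}\int_{-T}^{T}f(x+it)^{n}e^{-i\mu t}\,dt.
\label{eq:average}
\end{equation}
The choices $x=0$ and $x=1/2$ give $|a_{\mu}|\leq1$ and
$|a_{\mu}|e^{\mu/2}\leq M^{n/2}$. For $0<x<1/2$ it follows that
\begin{equation}
|f(x)|^{n}\leq\sum_{\mu}|a_{\mu}|^{1-2x}\left(|a_{\mu}|e^{\mu/2}\right)^{2x}
\leq(n+1)^{m}M^{nx}.
\end{equation}
Taking $n$th roots and letting $n\to\infty$, we get
\begin{equation}
\Real f(x)\leq|f(x)|\leq M^{x}.
\label{eq:three-lines}
\end{equation}
Since $f(0)=1$, this forces $M>0$. Both $\Real f(x)$ and $M^{x}$ equal one at
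$x=0$, so their derivatives there satisfy $\Real f'(0)\leq\log M$.
\end{proof}

\begin{remark}
The bound \eqref{eq:three-lines} is the special case of Hadamard's three-lines
theorem for exponential sums, so a reader who accepts that theorem needs only
the last two sentences of the proof. When the $c_{j}$ are probabilities,
Lemma~\ref{lem:sums} follows from Jensen's inequality at $t=0$. For
non-commuting operators the coefficients are in general complex. The condition
$|f(it)|\leq1$ then takes the place of positivity, at the price of a supremum
over $t$. This supremum is the source of the rotations in \eqref{eq:BLW}.
\end{remark}

\section{Fidelity remainder term for the partial trace}
\label{sec:PT}

Powers and logarithms of a positive semi-definite operator
$X=\sum_{x>0}xP_{x}$ are taken on its support:
$X^{z}\equiv\sum_{x>0}x^{z}P_{x}$ and $\log X\equiv\sum_{x>0}(\log x)P_{x}$.
Thus $X^{0}$ is the support projector, and $X^{it}$ is a contraction for real
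$t$. An operator $X_{B}$ is identified with $I_{A}\otimes X_{B}$. We use two
basic properties of the trace norm. First, $|\Tr\{CY\}|\leq\Vert Y\Vert_{1}$
for every contraction $C$. Second, directly from the definitions,
\begin{equation}
\Vert\rho^{1/2}Y\Vert_{1}
=\Tr\left\{\big(\rho^{1/2}YY^{\dag}\rho^{1/2}\big)^{1/2}\right\}
=\sqrt{F(\rho,YY^{\dag})}.
\label{eq:fidelity}
\end{equation}

\begin{theorem}
\label{thm:PT}
Let $\cH_{A}$ and $\cH_{B}$ be finite-dimensional. Let $\rho_{AB}$ be a
density operator and $\sigma_{AB}$ a positive semi-definite operator on
$\cH_{A}\otimes\cH_{B}$, with marginals $\rho_{B}$ and $\sigma_{B}$. Assume
that $\supp(\rho_{AB})\subseteq\supp(\sigma_{AB})$ and that $\sigma_{B}$ is
positive definite. Write
$\Delta\equiv D(\rho_{AB}\Vert\sigma_{AB})-D(\rho_{B}\Vert\sigma_{B})$ and
\begin{equation}
\cR^{t}_{B\to AB}(X)\equiv
\sigma_{AB}^{1/2+it}\sigma_{B}^{-1/2-it}X\,\sigma_{B}^{-1/2+it}\sigma_{AB}^{1/2-it},
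\end{equation}
so that $\cR^{P}_{B\to AB}\equiv\cR^{0}_{B\to AB}$ is the Petz map. Then
\begin{equation}
\sup_{t\in\mathbb{R}}F\big(\rho_{AB},\cR^{t}_{B\to AB}(\rho_{B})\big)\geq e^{-\Delta}.
\label{eq:PT-sup}
\end{equation}
Consequently, there are unitaries $U_{B}$ and $V_{AB}$, commuting with
$\sigma_{B}$ and $\sigma_{AB}$ respectively, such that
\begin{equation}
\Delta\geq-\log F\!\left(\rho_{AB},\;V_{AB}\,\cR^{P}_{B\to AB}\big(U_{B}\rho_{B}U_{B}^{\dag}\big)V_{AB}^{\dag}\right).
\label{eq:PT}
\end{equation}
\end{theorem}

\begin{proof}
Set
\begin{equation}
Y(z)\equiv\sigma_{AB}^{z}\,\sigma_{B}^{-z}\rho_{B}^{z},\qquad
f(z)\equiv\Tr\left\{\rho_{AB}^{1-z}\,Y(z)\right\}.
\end{equation}
Inserting the four spectral decompositions shows that $f$ is an exponential
sum. We check the properties listed in \eqref{eq:outline}.

We have $\sigma_{B}^{0}=I$ and $\rho_{AB}\sigma_{AB}^{0}=\rho_{AB}$ by
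hypothesis. Also $\rho_{B}^{0}\rho_{AB}=\rho_{AB}$, because
$\Tr\{(I-\rho_{B}^{0})\rho_{AB}\}=0$. By cyclicity of the trace, the support
projectors therefore drop out of $f(0)$ and of the four terms given by the
product rule. So $f(0)=1$ and
\begin{equation}
f'(0)=\Tr\left\{\rho_{AB}\left[-\log\rho_{AB}+\log\sigma_{AB}-\log\sigma_{B}+\log\rho_{B}\right]\right\}=-\Delta.
\end{equation}
For real $t$, the operator $\rho_{AB}^{-it}Y(it)$ is a product of
contractions, so that
\begin{equation}
|f(it)|=\left|\Tr\left\{\rho_{AB}\,\rho_{AB}^{-it}Y(it)\right\}\right|\leq\Vert\rho_{AB}\Vert_{1}=1.
\end{equation}
For $z=1/2+it$ we have $Y(z)Y(z)^{\dag}=\cR^{t}_{B\to AB}(\rho_{B})$, and
\eqref{eq:fidelity} gives
\begin{equation}
|f(z)|^{2}=\left|\Tr\left\{\rho_{AB}^{-it}\,\rho_{AB}^{1/2}Y(z)\right\}\right|^{2}
\leq\big\Vert\rho_{AB}^{1/2}Y(z)\big\Vert_{1}^{2}
=F\big(\rho_{AB},\cR^{t}_{B\to AB}(\rho_{B})\big).
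\end{equation}
Lemma~\ref{lem:sums} now yields \eqref{eq:PT-sup}.

Finally, $U_{t}\equiv e^{-it\log\sigma_{B}}$ and
$V_{t}\equiv e^{it\log\sigma_{AB}}$ are unitaries that commute with
$\sigma_{B}$ and $\sigma_{AB}$ respectively, and
$\cR^{t}_{B\to AB}(X)=V_{t}\cR^{P}_{B\to AB}(U_{t}XU_{t}^{\dag})V_{t}^{\dag}$.
The pairs of unitaries with these commutation properties form a compact set,
on which the fidelity in \eqref{eq:PT} is continuous. By \eqref{eq:PT-sup}, a
maximizing pair satisfies \eqref{eq:PT}.
\end{proof}

\begin{remark}
It may help to see what has become of the argument in \cite{BLW15}. The power
$f^{n}$ is the function $f$ belonging to $\rho_{AB}^{\otimes n}$ and
$\sigma_{AB}^{\otimes n}$, and the factor $(n+1)^{m}$ corresponds to the count
of distinct eigenvalues made there. The difficult step in \cite{BLW15} is the
return from projectors on $n$ copies to unitaries on one copy, which uses
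\cite[Lemma~4.2]{FR15}. Here that step is \eqref{eq:average}: a coefficient of
$f^{n}$ is an average over rotations, so some rotation does at least as well,
up to an arbitrarily small error. The derivative at zero replaces typicality.
\end{remark}

\section{Fidelity remainder term for quantum channels}
\label{sec:channel}

\begin{corollary}
\label{cor:channel}
Let $\cH_{S}$ and $\cH_{B}$ be finite-dimensional, and let $\cN$ be a quantum
channel from $S$ to $B$. Let $\rho$ be a density operator and $\sigma$ a
positive semi-definite operator on $\cH_{S}$. Assume that
$\supp(\rho)\subseteq\supp(\sigma)$ and that $\cN(\sigma)$ is positive
definite. Then, with $\Delta$ as in \eqref{eq:loss} and
$\cR^{t}_{\sigma,\cN}$ as in \eqref{eq:rotated},
\begin{equation}
\sup_{t\in\mathbb{R}}F\big(\rho,\cR^{t}_{\sigma,\cN}(\cN(\rho))\big)\geq e^{-\Delta}.
\label{eq:channel-sup}
\end{equation}
Consequently, \eqref{eq:BLW} holds for some unitary $U$ on $\cH_{B}$ commuting
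with $\cN(\sigma)$ and some unitary $V$ on $\cH_{S}$ commuting with $\sigma$.
\end{corollary}

\begin{proof}
Let $K_{1},\ldots,K_{d}$ be Kraus operators for $\cN$. Then
$W\equiv\sum_{k}|k\rangle_{A}\otimes K_{k}$ is an isometry with
\begin{equation}
\cN(X)=\Tr_{A}\{WXW^{\dag}\},\qquad\cN^{\dag}(X)=W^{\dag}(I_{A}\otimes X)W.
\end{equation}
The operators $\rho_{AB}\equiv W\rho W^{\dag}$ and
$\sigma_{AB}\equiv W\sigma W^{\dag}$ satisfy the hypotheses of
Theorem~\ref{thm:PT}, with $\rho_{B}=\cN(\rho)$ and $\sigma_{B}=\cN(\sigma)$.
Powers and logarithms taken on the support commute with the map
$X\mapsto WXW^{\dag}$. Hence
\begin{equation}
D(\rho_{AB}\Vert\sigma_{AB})=D(\rho\Vert\sigma),\qquad
\cR^{t}_{B\to AB}(\rho_{B})=W\,\cR^{t}_{\sigma,\cN}(\cN(\rho))\,W^{\dag}.
\end{equation}
The fidelity is invariant under isometries, so \eqref{eq:PT-sup} becomes
\eqref{eq:channel-sup}. The unitaries are obtained by compactness as before,
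now starting from $U_{t}\equiv e^{-it\log\cN(\sigma)}$ and
$V_{t}\equiv e^{it\log\sigma}$.
\end{proof}

\begin{remark}
The maps $\cR^{t}_{\sigma,\cN}$ are channels, so the fidelities in
\eqref{eq:channel-sup} are at most one and \eqref{eq:loss} follows under the
hypotheses of Corollary~\ref{cor:channel}. The commutation properties ensure
that the recovery map in \eqref{eq:BLW} sends $\cN(\sigma)$ to $\sigma$. This
point was left open in \cite[Remarks~2 and~4]{BLW15} and first settled in
\cite{W15}.
\end{remark}

\noindent\textbf{Note:} Lemma~\ref{lem:sums} sees only a supremum over $t$, so
the rotation it provides may depend on $\rho$, as it does in \cite{BLW15,W15}.
We do not reprove the stronger averaged bounds of \cite{JRSWW18,SBT17} or the
identities of \cite{Y26}. Nor do we address the separate result of
\cite{BLW15} on the equivalence of conjectured inequalities for the unrotated
Petz map.

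\end{document}
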